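# Exact Worst-Case Disturbance Rejection under Nonlinear Time-Invariant Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuang and Lin call a nonlinear system high-pass when its output obeys a gain bound in terms of the derivative of its input. We determine when such a bound holds robustly in $L^2$, and with what constant. We consider a finite-dimensional linear system, with no poles in the open right half-plane, in feedback with finitely many independent nonlinear dynamic operators. Each operator is known only to be causal, time-invariant, and of incremental gain at most one, and any algebraic loop is assumed contractive.

We prove that the worst-case gain is exactly the value of a scaled small-gain test whose scalings are *negative definite* functions of frequency. The optimal scalings exist, and smooth finite-dimensional operators approach the worst case. Both classical tests, with constant scalings and with arbitrary dynamic scalings, can miss this value by an unbounded factor.

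For robustly stable loops, we then characterize all rational disturbance models that can be rejected with finite gain. The only persistent mode that may reach an uncertain operator affecting the error is a simple pole at the origin.

## I. Introduction

A scalar frequency weight commutes with every linear time-invariant (LTI) system. This is why linear disturbance rejection can be analyzed one frequency at a time.

Kuang and Lin [1] carry one such weight over to nonlinear systems. They bound the output in terms of the derivative of the disturbance, and they verify such bounds for several circuits and PI loops using hand-built storage functions. They also observe that their calculus runs into difficulty at higher orders, because nonlinear systems need not commute with differentiation.

Their observation raises a general question: how much frequency-domain reasoning survives if we give up linearity but keep time invariance? We answer it through two problems.

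- **linear** What is the worst-case weighted sensitivity of a loop with uncertain LTI components? (Given by the structured singular value.)

  **nonlinear** What is it when the components are nonlinear, time-invariant, and of bounded incremental gain? (Answered in §IV.)

- **linear** Which persistent disturbances can a robustly stable loop reject? (Steps, ramps and sinusoids, given a suitable internal model.)

  **nonlinear** Which can it reject with finite gain when they excite such nonlinear components? (Answered in §VI.)

### A. Related work

*1) Systems theory:* Exact robustness tests are known for the first three classes below. We supply the fourth.

| Uncertain blocks | Exact test |
|---|---|
| LTI | structured singular value [2] |
| linear, arbitrarily slowly varying | arbitrary frequency-dependent scalings [3] |
| time-varying, linear or nonlinear | constant scalings [4], [5] |
| nonlinear, time-invariant, incrementally bounded | negative definite scalings (Theorem 1) |

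The validity of our scalings rests on a known idea, the comparison of a signal with its own translates. It underlies Dirichlet forms [6], Zames–Falb multipliers [7], and the even multipliers of Safonov and Kulkarni [8]. Our main contribution is the converse.

The closest converses concern Zames–Falb multipliers. Khong and Su [9] prove necessity for a class *defined* by multiplier inequalities over a bounded range of lags. Its members need be neither time-invariant nor Lipschitz, and their sufficiency result is for a smaller class. Kharitenko and Scherer [10] obtain exactness in discrete time by interpolating periodic signals, after replacing the plant $G$ by $G\otimes I_d$ with $d$ unbounded. Without that lifting, exactness for static nonlinearities fails [11].

We share the strategy of duality followed by periodic interpolation with [10]. Our converse keeps the plant and all signal dimensions fixed, and it produces a causal time-invariant operator that violates the bound from rest.

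*2) Robust control:* Weighted incremental norms [12] and nonlinear Bode diagrams [13], [14] give sufficient conditions for frequency-dependent performance. In particular, [13] uses the map between input and output derivatives, and [14] uses Zames–Falb multipliers to capture integral action.

The linear internal model principle is due to Francis and Wonham [15]. Bin, Astolfi and Marconi [16] show that finite-dimensional asymptotic regulation does not in general survive unstructured nonlinear perturbations. Our obstruction for sinusoids has the same cause, the generation of harmonics.

### B. Contributions

*1) Systems theory:* Under Assumption 1 below, Theorem 1 gives a necessary and sufficient convex condition for robust $L^2$ performance. It allows poles on the imaginary axis, so it covers gains from derivatives of a disturbance. Corollary 1 is the corresponding robust stability test. In §V we compute the cost of commuting a filter past a nonlinear operator.

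*2) Robust control:* For robustly stable loops, Theorem 2 reduces finiteness of the worst-case gain to a test on poles and DC gains. We also find the exact gain of an uncertain nonlinear PI loop. For plants without algebraic loops, we show that $C^1$ state-space controllers do no better than their linearizations. Section VII draws the consequences for composition.

## II. Preliminaries

A *signal* is a locally square-integrable function $\mathbb R\to\mathbb R^n$ that vanishes for all sufficiently negative times. We write
$$\|x\|_T^2=\int_{-\infty}^T|x|^2\,dt,\qquad \|x\|=\|x\|_{T=\infty},\qquad \tau_hx=x(\cdot-h),\qquad p=\frac{d}{dt}.$$
Transfer matrices act from rest. A proper rational matrix is *stable* if it has no poles in $\operatorname{Re}s\ge0$.

**Definition 1.** The class $\rho\boldsymbol\Delta$ consists of all operators $\Delta$ on signals such that
$$\Delta\tau_h=\tau_h\Delta,\qquad \|\Delta z-\Delta z'\|_T\le\rho\|z-z'\|_T$$
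for all $h,T,z,z'$. We write $\boldsymbol\Delta$ when $\rho=1$.

Such an operator is causal and satisfies $\Delta0=0$. We study the loop
$$(e,z_1,\dots,z_m)=M\,(w,v_1,\dots,v_m),\qquad v_i=\Delta_iz_i,\quad \Delta_i\in\boldsymbol\Delta. \tag{1}$$
The $\Delta_i$ are chosen independently. All signal dimensions are fixed, and may equal one. The blocks of $M$ are $M_{ik}$, $0\le i,k\le m$, where row $0$ gives $e$ and column $0$ receives $w$. To measure the gain from $\dot d$, as in [1], one takes $w=\dot d$ and includes $d=w/s$ in $M$.

**Assumption 1.**

1. $M$ is proper and real rational, with no poles in $\operatorname{Re}s>0$.
2. The matrix $[\,\|M_{ik}(\infty)\|\,]_{i,k\ge1}$ has spectral radius less than one.
3. The graph on $\{0,\dots,m\}$ with an edge $k\to i$ whenever $M_{ik}\not\equiv0$ is strongly connected.

Part 2 holds for strictly proper loops and for cascades. Part 3 loses no generality, since a block that lies on no path from $w$ to $e$ can be deleted.

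The loop is well posed. Indeed, part 2 gives $c_i>0$ with $\sum_{k\ge1}\|M_{ik}(\infty)\|c_k<c_i$. Integration by parts shows that the gain bound in Definition 1 persists under a weight $e^{-\sigma t}$, $\sigma>0$. For large $\sigma$, the fixed-point equation for $v$ is therefore a contraction in the norm $\max_i\|e^{-\sigma t}v_i\|_T/c_i$, uniformly in $T$ and $\Delta$. Hence (1) has a unique solution, and the solution map is time-invariant and Lipschitz in the weighted norm.

**Definition 2.** The *worst-case gain* $\Gamma(M)\in[0,\infty]$ is the infimum of those $\gamma$ for which $\|e\|_T\le\gamma\|w\|_T$ holds in (1) for all $w$, all $T$, and all $\Delta_1,\dots,\Delta_m\in\boldsymbol\Delta$.

We use Kirszbraun's theorem [17]: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. We also use three facts about $H^\infty$ of the right half-plane [18].

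- **(H1)** If $a\ge0$ is bounded and even, and $\int\log a(\omega)\,(1+\omega^2)^{-1}d\omega>-\infty$, then $a=|E(j\omega)|^2$ a.e. for a real outer function $E\in H^\infty$.
- **(H2)** If $E\in H^\infty$ is outer, then $E\,L^2(T,\infty)$ is dense in $L^2(T,\infty)$.
- **(H3)** A quotient of an $H^\infty$ function by an outer $H^\infty$ function belongs to $H^\infty$ if its boundary values are essentially bounded.

## III. Overview of negative definite scalings

For $0<h<\infty$, set
$$\kappa_h(\omega)=\frac{|1-e^{-j\omega h}|^2}{\min(1,h^2)},\qquad\text{and let}\quad \kappa_0(\omega)=\omega^2,\quad\kappa_\infty(\omega)=2.$$
All these functions are at most $4+\omega^2$.

**Definition 3.** The cone $\mathcal N$ consists of the functions $\psi=\int\kappa_h\,\mu(dh)$, where $\mu$ is a finite nonnegative measure on the compact interval $[0,\infty]$.

By the Lévy–Khintchine formula, these are the real continuous negative definite functions [19]. Examples are the nonnegative constants, $\omega^2$, and
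$$\frac{\omega^2}{\omega^2+\lambda^2}=\int_0^\infty(1-\cos\omega h)\,\lambda e^{-\lambda h}\,dh,\qquad\lambda>0. \tag{2}$$
Since $|1-e^{jn\theta}|\le n|1-e^{j\theta}|$, every $\psi\in\mathcal N$ satisfies
$$\psi(n\omega)\le n^2\psi(\omega),\qquad n=1,2,\dots \tag{3}$$

For $x$ in the Sobolev space $H^1(\mathbb R)$, define
$$Q_x(h)=\frac1{2\pi}\int\kappa_h(\omega)\,|\hat x(\omega)|^2\,d\omega.$$
For $0<h<\infty$ this equals $\|x-\tau_hx\|^2/\min(1,h^2)$. It is continuous on $[0,\infty]$, with $Q_x(0)=\|\dot x\|^2$ and $Q_x(\infty)=2\|x\|^2$.

Every nonzero $\psi\in\mathcal N$ has a causal spectral factor. To see this, note that $1-e^{-sh}$ is outer, so
$$\int\frac{\log\kappa_h(\omega)}{\pi(1+\omega^2)}\,d\omega=2\log\frac{1-e^{-h}}{\min(1,h)}\ge2\log(1-e^{-1}).$$
The same lower bound holds at $h=0$ and $h=\infty$. By Jensen's inequality, (H1) applies to $\psi/(1+\omega^2)$. If $E$ is the resulting outer function, we call $D=(1+s)E$ the *factor* of $\psi$. It satisfies $|D(j\omega)|^2=\psi(\omega)$ a.e., and it acts causally on locally $H^1$ signals by $Dx=E(x+\dot x)$.

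**Lemma 1.** *Let $\Delta\in\boldsymbol\Delta$, and let $D$ be the factor of a nonzero $\psi\in\mathcal N$. If a signal $z$ is locally $H^1$, then so is $v=\Delta z$, and $\|Dv\|_T\le\|Dz\|_T$ for all $T$.*

*Proof.* First let $z\in H^1(\mathbb R)$. Time invariance gives
$$\|v-\tau_hv\|=\|\Delta z-\Delta\tau_hz\|\le\|z-\tau_hz\|.$$
Hence $v\in H^1(\mathbb R)$ and $Q_v\le Q_z$. Integration against $\mu$ gives $\|Dv\|\le\|Dz\|$.

In general, fix $T$ and $f\in L^2(T,\infty)$. Define a signal $z'\in H^1(\mathbb R)$ by
$$z'+\dot z'=(z+\dot z)1_{t\le T}+f.$$
It agrees with $z$ up to time $T$. So $v$ agrees up to time $T$ with $\Delta z'\in H^1(\mathbb R)$, and $\|Dv\|_T\le\|Dz'\|$. By (H2), the infimum of $\|Dz'\|$ over $f$ is $\|Dz\|_T$. ∎

## IV. The exact worst-case gain

**Theorem 1.** *Let $M$ satisfy Assumption 1, and let $\gamma>0$. The following are equivalent.*

*(a) $\Gamma(M)\le\gamma$.*

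*(b) The bound $\|e\|_T\le\gamma\|w\|_T$ holds for all $w$ and $T$ whenever each $\Delta_i\in\boldsymbol\Delta$ has incremental gain less than one and has the form $H_2\circ\phi\circ H_1$. Here $H_1,H_2$ are stable rational matrices and $\phi$ is a smooth memoryless map between Euclidean spaces.*

*(c) For each choice of $\Delta_i\in\boldsymbol\Delta$ and each $w$, we have $\sup_T\big(\|e\|_T-\gamma\|w\|_T\big)<\infty$.*

*(d) There exist $\psi_1,\dots,\psi_m\in\mathcal N$ such that $\Psi=\operatorname{diag}(\psi_1I,\dots,\psi_mI)$ satisfies*
$$M(j\omega)^*\begin{pmatrix}I&0\\0&\Psi(\omega)\end{pmatrix}M(j\omega)\preceq\begin{pmatrix}\gamma^2I&0\\0&\Psi(\omega)\end{pmatrix} \tag{4}$$
*whenever $j\omega$ is not a pole of $M$.*

Condition (4) is convex in $(\gamma^2,\Psi)$. If $0<\Gamma(M)<\infty$, it is feasible at $\gamma=\Gamma(M)$ itself. By (c), allowing an additive constant, as in the weak finite-gain bounds of [1], does not lower the gain.

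Clearly (a) implies (b) and (c). We show that (d) implies (a), and that failure of (d) implies failure of both (b) and (c).

With $\psi_0=1$, the diagonal blocks of (4) give
$$\psi_i\|M_{ik}\|^2\le\psi_k,\qquad \psi_i\|M_{i0}\|^2\le\gamma^2\psi_0\qquad(i\ge0,\ k\ge1). \tag{5}$$
Follow a path from $k$ to $0$ in the graph of Assumption 1. By (5), $\psi_k$ dominates a product of squared norms of nonzero rational matrices. Therefore
$$\text{each }\psi_k\text{ in (4) has only finitely many zeros.} \tag{6}$$

### A. Sufficiency

*Proof that (d) implies (a).* By (6), each $\psi_i$ has a factor $D_i$. Put $D=\operatorname{diag}(D_1I,\dots,D_mI)$ and
$$X=\operatorname{diag}(I,D)\,M\,\operatorname{diag}(\gamma I,D)^{-1}.$$
Let $q$ be the least common denominator of $M$. Both $q/(1+s)^{\deg q}$ and $1/(1+s)$ are outer, so every entry of $X$ is a quotient of the kind in (H3). By (4), the boundary values of $X$ have norm at most one. Thus $X\in H^\infty$ is a causal contraction.

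Let $w\in C_c^\infty$. The solution map is time-invariant and Lipschitz in the weighted norm of §II. Taking difference quotients shows that $e^{-\sigma t}z$ and $e^{-\sigma t}v$ lie in $H^1(\mathbb R)$. Laplace transforms then give $(e,Dz)=X(\gamma w,Dv)$. Hence
$$\|e\|_T^2+\|Dz\|_T^2\le\gamma^2\|w\|_T^2+\|Dv\|_T^2.$$
Lemma 1 yields $\|e\|_T\le\gamma\|w\|_T$. Density and continuity on bounded intervals extend this to all $w$. ∎

### B. A violating pulse

Write $M=R/q$ with $R$ a polynomial matrix. Every smooth signal $\ell=(\ell_0,\dots,\ell_m)$ generates a trajectory of the linear part of (1):
$$(w,v)=q(p)\ell,\qquad(e,z)=R(p)\ell. \tag{7}$$

**Lemma 2.** *If (d) fails, there exist $\ell\in C_c^\infty$ and $\rho<1$ such that the signals (7) satisfy*
$$\|e\|>\gamma\|w\|,\qquad Q_{v_i}\le\rho^2Q_{z_i}\ \text{ on }[0,\infty]\quad(1\le i\le m).$$

*Proof.* Define a map into $\mathbb R\times C([0,\infty])^m$ by
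$$\Phi(\ell)=\big(\|e\|^2-\gamma^2\|w\|^2,\ Q_{z_1}-Q_{v_1},\dots,Q_{z_m}-Q_{v_m}\big),\qquad\ell\in C_c^\infty.$$
It is quadratic and shift-invariant. We claim that the closure of its range is a convex cone.

The argument of Megretski and Treil [5] adds two widely separated signals. Here that would leave a cross term at the lag equal to their separation, so we use many copies with distinct separations.

Let $\ell',\ell''$ be supported in $[0,B]$. Put $t_a=2^a(2B+2)$ and
$$\ell^{(n)}=n^{-1/2}\sum_{a=1}^n\big(\tau_{t_{2a-1}}\ell'+\tau_{t_{2a}}\ell''\big).$$
For any signal $x$ generated by $\ell^{(n)}$, expand $\|x-\tau_hx\|^2=2\|x\|^2-2\langle x,\tau_hx\rangle$. The copies at $t_a$ and $t_b$, $a\ne b$, interact only if $|t_a-t_b-h|<B$.

The numbers $t_a-t_b$ are distinct nonzero multiples of $2B+2$. So at most one pair interacts at each $h$, and none does for $0\le h\le1$. That pair contributes $O(1/n)$, uniformly in $h$. Thus $\Phi(\ell^{(n)})\to\Phi(\ell')+\Phi(\ell'')$, which proves the claim.

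Suppose that the range of $\Phi$ misses the open cone of tuples whose components are all strictly positive. Then its closure also misses this cone. By Hahn–Banach separation and the Riesz representation theorem, there are a number $\psi_0\ge0$ and finite measures $\mu_i\ge0$, not all zero, such that
$$\psi_0\big(\|e\|^2-\gamma^2\|w\|^2\big)+\sum_i\int(Q_{z_i}-Q_{v_i})\,d\mu_i\le0$$
for every $\ell$.

Set $\psi_i=\int\kappa_h\,\mu_i(dh)$. Apply Parseval's identity to $\ell(t)=\sqrt\epsilon\,\varphi(\epsilon t)\operatorname{Re}(ce^{j\omega t})$, where $\varphi$ is a bump function, $c$ is a complex vector and $\omega\ne0$. The $\psi_i$ are continuous and of polynomial growth, so letting $\epsilon\to0$ gives
$$M^*\operatorname{diag}(\psi_0I,\Psi)M\preceq\operatorname{diag}(\gamma^2\psi_0I,\Psi)$$
away from the poles. Continuity covers $\omega=0$.

If $\psi_0>0$, division by $\psi_0$ gives (d), a contradiction. If $\psi_0=0$, the inequalities (5) still hold. Applied along paths starting at $0$, they give $\psi_i\equiv0$ for all $i$. Since $\int\kappa_h(\omega)e^{-\omega^2}d\omega>0$ for every $h$, all the $\mu_i$ vanish, which is again a contradiction.

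Hence some $\Phi(\ell)$ is strictly positive in every component. Compactness of $[0,\infty]$ supplies $\rho<1$. ∎

### C. Operators that reproduce the pulse

The pulse $v_i$ need not be a causal response to $z_i$. We therefore repeat the pulses periodically, so that earlier periods of $z_i$ can produce later periods of $v_i$.

For $L>0$, let $\mathcal B_L$ record a sliding window of the past, and let $\mathcal C_L$ average a family of proposed futures:
$$(\mathcal B_Lz)(t)=L^{-1/2}z(t-\cdot)\big|_{[0,L]},\qquad(\mathcal C_Lb)(t)=L^{-1/2}\int_{t-L}^tb(s)(t-s)\,ds.$$
Here $(\mathcal B_Lz)(t)$ and $b(s)$ belong to spaces $L^2(0,L)$ of vector-valued functions. Both maps are linear, causal and time-invariant. Both have $L^2$ gain at most one, by Fubini's theorem and the Cauchy–Schwarz inequality.

Write $|x|_{\rm BL}=\sup|x|+\operatorname{Lip}(x)$.

**Lemma 3.** *Let $z^\circ,v^\circ$ be smooth and supported in $[0,P/2]$, with $Q_{v^\circ}\le\rho^2Q_{z^\circ}$. Let $\bar z,\bar v$ be their $P$-periodic extensions. There exists $\Delta^0\in\rho\boldsymbol\Delta$ such that:*

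1. *$(\Delta^0z)(t)$ depends only on the restriction of $z$ to $[t-3P,t-P]$;*
2. *$(\Delta^0z)(t)=\bar v(t)$ if $z=\bar z$ on that interval;*
3. *$|\Delta^0z|_{\rm BL}$ is bounded uniformly over all inputs $z$.*

*Proof.* For $|h|\le P/2$, the function $z^\circ-\tau_hz^\circ$ is supported in an interval of length $P$. Its norm therefore equals the norm of $\bar z-\tau_h\bar z$ over one period. The same holds for $v^\circ$, and every shift reduces to this range modulo $P$. The hypothesis at $h=\infty$ also gives $\|v^\circ\|\le\rho\|z^\circ\|$.

It follows that the assignments
$$0\mapsto0,\qquad(\mathcal B_P\bar z)(t)\mapsto P^{-1/2}\bar v(t+\cdot)\big|_{[0,P]}\quad(t\in\mathbb R)$$
define a $\rho$-Lipschitz map. Extend it by Kirszbraun's theorem, and compose with the projection onto the closed convex hull of the prescribed values. Call the result $F$. It is still $\rho$-Lipschitz. Its values are functions on $[0,P]$ with a common bound and a common Lipschitz constant.

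Set $\Delta^0=\tau_P\mathcal C_PF\mathcal B_P$, with $F$ applied at each time. Then $\Delta^0\in\rho\boldsymbol\Delta$, and property 1 holds. If $z=\bar z$ on the stated interval, the integrand defining $(\Delta^0z)(t)$ is constant, and the output is $\bar v(t-P)=\bar v(t)$. Property 3 follows from the formula for $\mathcal C_P$ and the common bounds on the values of $F$. ∎

We must also reach the periodic regime from rest. The next lemma uses one large input pulse as a clock.

**Lemma 4.** *Let $g\ne0$ be smooth and supported in $[0,a]$, and let $L>a$. There exists $c>0$ with the following property. Suppose that $z=\alpha g+\tilde z$ is a signal with $\alpha>0$ and $|\tilde z|_{\rm BL}\le c\alpha$, and that $r$ is Lipschitz and supported in $[a,L]$. Then $\Delta^1z=r$ for some $\Delta^1\in\frac{|r|_{\rm BL}}{c\alpha}\boldsymbol\Delta$.*

*Proof.* Let $J(h)=\int_0^a|g(t+h)-g(t)|^2dt$. If $J(h)=0$ with $h\ne0$, a nonzero value of $g$ would repeat along an infinite arithmetic progression. So $J(h)>0$ for $h\ne0$. Moreover, $J(h)/h^2\to\|\dot g\|^2$ as $h\to0$, and $J(h)=\|g\|^2$ for $|h|\ge a$.

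When $t\in[a,L]$, the window $[t-L,t]$ contains $[0,a]$. Hence there is $c>0$ such that
$$\|(\mathcal B_Lg)(t)-(\mathcal B_Lg)(s)\|\ge4c\min(1,|t-s|)\qquad(t\in[a,L],\ s\in\mathbb R).$$
The same expression for $\tilde z$ is at most $2c\alpha\min(1,|t-s|)$. For $z$, it is therefore at least $2c\alpha\min(1,|t-s|)$.

On the other hand, $|r(t)-r(s)|\le2|r|_{\rm BL}\min(1,|t-s|)$, and this difference vanishes if neither time lies in $[a,L]$. So $(\mathcal B_Lz)(t)\mapsto r(t)$ is well defined and has Lipschitz constant at most $|r|_{\rm BL}/(c\alpha)$. Taking $t$ very negative shows that it maps $0$ to $0$. Let $F^1$ be a Kirszbraun extension, and set $\Delta^1=F^1\mathcal B_L$. ∎

### D. Necessity

*Proof that (c) fails if (d) fails.* Take $\ell^\circ$ from Lemma 2, and mark its signals (7) with a superscript $\circ$. After a shift, $\ell^\circ$ is supported in $[0,P/2]$ for some $P\ge m+1$. Let $\Delta_i^0$ be the operator of Lemma 3 for $(z_i^\circ,v_i^\circ)$.

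Number the blocks by their graph distance from $0$. Then the least index $k(i)$ with $M_{i,k(i)}\not\equiv0$ satisfies $k(i)<i$. Choose real vectors $c_k$ such that $R_{ik}c_k\not\equiv0$ whenever $R_{ik}\not\equiv0$. This only requires avoiding finitely many proper subspaces.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$. For $A\ge1$, put
$$\ell_k(t)=A^{m-k}c_k\varphi(t-k)+\sum_{n\ge1}\ell_k^\circ(t-nP),\qquad0\le k\le m,$$
and define $w,v,e,z$ by (7). These signals vanish for $t\le0$. For $t\ge P$, they equal the periodic extensions of the pulses.

Consider the residual $r_i=v_i-\Delta_i^0z_i$. By Lemma 3, it is supported in $[i,4P]$, and $|r_i|_{\rm BL}=O(A^{m-i})$ as $A\to\infty$. With $k=k(i)$, we have $z_i=\alpha g+\tilde z$, where
$$\alpha=A^{m-k},\qquad g=R_{ik}(p)c_k\varphi(\cdot-k),\qquad|\tilde z|_{\rm BL}=O(\alpha/A).$$
The function $g$ is nonzero, independent of $A$, and supported in $[0,i]$. Since $k<i$, we also have $|r_i|_{\rm BL}=O(\alpha/A)$.

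For large $A$, Lemma 4 gives an operator $\Delta_i^1$ of incremental gain $O(1/A)$ with $\Delta_i^1z_i=r_i$. Fix $A$ so large that every $\Delta_i=\Delta_i^0+\Delta_i^1$ has incremental gain at most $\rho+O(1/A)<1$.

Now $v_i=\Delta_iz_i$ for all $i$, so these signals are the unique solution of (1) with input $w$. They are eventually periodic, and $\|e^\circ\|>\gamma\|w^\circ\|$. Hence $\|e\|_T-\gamma\|w\|_T\to\infty$. ∎

*Proof that (b) fails if (d) fails.* Keep this solution, and fix $T$ with $\|e\|_T>\gamma\|w\|_T$. Each of $\Delta_i^0$ and $\Delta_i^1$ is a memoryless Lipschitz map between two linear contractions.

On each infinite-dimensional side of the memoryless map, insert finite-rank orthogonal projections $\Pi_n$ increasing to the identity. In orthonormal coordinates, $\Pi_n\mathcal B_L$ and $\tau_P\mathcal C_P\Pi_n$ are convolutions with kernels in $L^1(0,\infty)$. The span of $e^{-t},e^{-2t},\dots$ is dense in that space. We may thus replace these convolutions by stable rational filters, with operator-norm error at most $1/n$.

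Next, mollify each finite-dimensional memoryless map to within $1/n$ and subtract its value at zero. This does not increase its Lipschitz constant.

The sums $\Delta_{i,n}$ so obtained have the form in (b). Their incremental gains are at most $(1+1/n)^2$ times the previous bound, which is less than one for large $n$. By dominated convergence, $\|\Delta_{i,n}z_i-\Delta_iz_i\|_T\to0$. The uniform contraction of §II then shows that the closed-loop solutions converge up to time $T$. So the strict violation persists for large $n$. This completes the proof of Theorem 1. ∎

### E. Robust stability

Call a stable $G=[G_{ik}]_{i,k\ge1}$ *robustly stable* if the loop $z=Gv+r$, $v_i=\Delta_iz_i$, has a gain from $r$ to $v$ that is bounded uniformly over $\Delta_i\in\boldsymbol\Delta$.

**Corollary 1.** *Let $G$ be stable and satisfy part 2 of Assumption 1. Then $G$ is robustly stable if and only if there are bounded $\psi_i\in\mathcal N$ with $\psi_i\ge1$ and*
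$$\sup_\omega\big\|\Psi^{1/2}G\Psi^{-1/2}\big\|<1.$$

*Proof.* Apply Theorem 1 to $M=\begin{pmatrix}0&I\\I&G\end{pmatrix}$. The diagonal blocks of (4) read $\Psi\preceq\gamma^2I$ and $I+G^*\Psi G\preceq\Psi$. They give $1\le\psi_i\le\gamma^2$ and $G^*\Psi G\preceq(1-\gamma^{-2})\Psi$.

The converse follows from an observation valid for any $M$. Suppose that
$$Y=\operatorname{diag}(I,\Psi^{1/2})\,M\operatorname{diag}(I,\Psi^{-1/2}) \tag{8}$$
is bounded for $\omega\ne0$, and that its corner mapping $v$ to $z$ has supremum norm less than one. Replace $\Psi$ by $\lambda\Psi$ and divide column $0$ by $\gamma=\lambda$. That corner is unchanged, while the other three tend uniformly to zero as $\lambda\to\infty$. Thus (4) holds for large $\lambda$. ∎

## V. Examples: SISO filters

Let $W$ be a stable, biproper, scalar transfer function with no zeros in $\operatorname{Re}s>0$. Define its *commutation loss* $\Lambda(W)\in[1,\infty]$ as the best constant in
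$$\|W\Delta d\|_T\le\Lambda\,\|Wd\|_T\qquad\text{for all }d,\ T,\text{ and scalar }\Delta\in\boldsymbol\Delta.$$
Over LTI operators, the best constant is always one.

**Proposition 1.** *For $\gamma>0$, we have $\Lambda(W)\le\gamma$ if and only if some $\psi\in\mathcal N$ satisfies*
$$|W(j\omega)|^2\le\psi(\omega)\le\gamma^2|W(j\omega)|^2\qquad\text{for all }\omega.$$

*Proof.* Apply Theorem 1 to $M=\begin{pmatrix}0&W\\W^{-1}&0\end{pmatrix}$. ∎

Combining this with (3) gives, wherever $W(j\omega)\ne0$,
$$\Lambda(W)\ge\frac{|W(jn\omega)|}{n\,|W(j\omega)|}. \tag{9}$$

### A. A first-order high-pass filter and a notch

By (2), the filter $W=s/(s+\lambda)$ has $\Lambda(W)=1$, so nonlinearity costs nothing. The notch $W=(s^2+2\epsilon s+1)/(s+1)^2$ behaves differently: (9) with $\omega=1$ and $n=2$ gives $\Lambda(W)\ge3/(10\epsilon)$.

### B. A steep high-pass filter

**Proposition 2.** *Fix an integer $k\ge2$, and let $W_\epsilon=\big(\frac{s+\epsilon}{s+1}\big)^k$. As $\epsilon\downarrow0$,*
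$$\Lambda(W_\epsilon)\sim\frac{(k-1)^{k-1}}{k^k}\,\epsilon^{1-k}.$$

For comparison, arbitrary dynamic scalings give the value $1$, and constant scalings give $\epsilon^{-k}$. Each misses the true gain by an unbounded factor.

*Proof.* Put $a(\omega)=|W_\epsilon(j\omega)|^2$ and $c=(k-1)^{k-1}/k^k$. The functions $x^2/(1+x^2)^k$ and $x^{2k-2}/(1+x^2)^k$ both have maximum $c$, attained at $x^2=1/(k-1)$ and $x^2=k-1$ respectively. The lower bound follows from (9) with $\omega=\epsilon/\sqrt{k-1}$ and $n=\lceil(k-1)/\epsilon\rceil$.

For the upper bound, let $\epsilon<1$ and take
$$\psi=2^k\epsilon^{2k}+\frac{b\,\omega^2}{1+\epsilon\omega^2}\in\mathcal N,\qquad b=c+\epsilon+k2^{k-1}\epsilon^2.$$
For $|\omega|\le\epsilon$, the first term dominates $a$. For $|\omega|\ge\epsilon$, we have $a/\omega^2\le c+k2^{k-1}\epsilon^2$ and $a\le1$, so the second term dominates $a$. Thus $\psi\ge a$.

Since $a\ge\epsilon^{2k}$,
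$$\frac\psi a\le2^k+b\,\frac{\omega^2}{(1+\epsilon\omega^2)\,a}.$$
The last fraction is at most $(1+\epsilon)^kc\,\epsilon^{2-2k}$ when $\omega^2\le\epsilon$. When $\omega^2\ge\epsilon$, the bound $1/a\le(1+\omega^{-2})^k$ shows that it is at most $2^k\epsilon^{1-k}$. Hence $\psi/a\le(1+o(1))c^2\epsilon^{2-2k}$ uniformly in $\omega$. ∎

## VI. Application to robust control

In a servomechanism, the nominal closed loop is stable, and imaginary-axis poles enter $M$ only through the disturbance model in column $0$.

Define the *loaded* blocks recursively. A block $i\ge1$ is loaded if $M_{i0}$ has a pole at the origin, or if $M_{ik}(0)\ne0$ for some loaded block $k$. These are the blocks that a constant offset can reach.

**Theorem 2.** *Let $M$ satisfy Assumption 1. Suppose that $M_{ik}$ is stable for all $i\ge0$ and $k\ge1$, and that $G=[M_{ik}]_{i,k\ge1}$ is robustly stable. Then $\Gamma(M)<\infty$ if and only if:*

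1. *$M_{00}$ is stable;*
2. *for $i\ge1$, $M_{i0}$ has no imaginary-axis pole except possibly a simple pole at the origin;*
3. *$M_{0i}(0)=0$ for every loaded block $i$.*

*If these conditions hold and row $0$ of $M$ is strictly proper, then the worst-case gain from $w$ to $\dot e$ is also finite, and $e(t)\to0$ whenever $w\in L^2$.*

*Proof.* Suppose first that $\Gamma(M)<\infty$, and take scalings from Theorem 1. By (5), $M_{00}$ is bounded on the imaginary axis, which gives condition 1.

If $M_{i0}$ has a pole at $j\omega_0\ne0$, then (5) forces $\psi_i(\omega_0)=0$. By (3), $\psi_i$ vanishes at all positive multiples of $\omega_0$, contrary to (6). If $M_{i0}$ has a multiple pole at zero, then $\psi_i(\omega)=O(\omega^4)$ near zero. This gives $\psi_i(\omega)\le n^2\psi_i(\omega/n)\to0$ for every $\omega$, again contrary to (6). So condition 2 holds.

By (5) and induction, $\psi_i(0)=0$ for every loaded $i$. Since $\|M_{0i}\|^2\le\psi_i$, condition 3 follows.

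Conversely, assume the three conditions, and take scalings $\psi_i$ from Corollary 1. Delete the part of each measure $\mu_i$ on the open interval $(h_0,\infty)$. For $h_0\ge1$, this changes $\psi_i$ by at most $4\mu_i((h_0,\infty))$, which tends to zero as $h_0\to\infty$. We may therefore assume that each $\psi_i$ is bounded and
$$\psi_i=a_i+\phi_i,\qquad a_i\ge1,\qquad\phi_i\in\mathcal N,\qquad\phi_i\le C\omega^2,$$
with $a_i$ constant, while $Z=\Psi^{1/2}G\Psi^{-1/2}$ still satisfies $\|Z\|\le\rho<1$.

Let $\theta=|\omega|/\sqrt{\omega^2+\epsilon^2}$. For each loaded block, replace $\psi_i$ by
$$\psi_i^\epsilon=a_i\theta^2+\phi_i,$$
which belongs to $\mathcal N$ by (2). Leave the other scalings unchanged. For $\omega\ne0$,
$$\frac{\psi_i^\epsilon}{\theta^2\psi_i}=1+\frac{\epsilon^2\phi_i}{\omega^2\psi_i}=1+O(\epsilon^2)$$
uniformly in $\omega$.

Partition $Z$ into loaded ($\mathsf L$) and unloaded ($\mathsf U$) blocks. Up to diagonal factors $1+O(\epsilon^2)$, the newly scaled $G$ is
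$$\begin{pmatrix}Z_{\mathsf{LL}}&\theta Z_{\mathsf{LU}}\\\theta^{-1}Z_{\mathsf{UL}}&Z_{\mathsf{UU}}\end{pmatrix}=\theta Z+(1-\theta)\begin{pmatrix}Z_{\mathsf{LL}}&0\\0&Z_{\mathsf{UU}}\end{pmatrix}+(\theta^{-1}-\theta)\begin{pmatrix}0&0\\Z_{\mathsf{UL}}&0\end{pmatrix}.$$
The first two terms on the right together have norm at most $\rho$. By the definition of loading, $G_{\mathsf{UL}}(0)=0$, so $\|Z_{\mathsf{UL}}\|\le C'|\omega|$. Since $(\theta^{-1}-\theta)|\omega|\le\epsilon$, the third term has norm at most $C'\epsilon$.

Fix $\epsilon$ so small that the newly scaled $G$ has supremum norm less than one. Conditions 1–3 make the other three corners of (8) bounded. The observation following (8) now gives $\Gamma(M)<\infty$.

Finally, multiplying a strictly proper row $0$ by $s$ preserves all the hypotheses and conditions. So the gain to $\dot e$ is finite. If $w\in L^2$, then $e,\dot e\in L^2$, and hence $e(t)\to0$. ∎

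**Remark 1.** Suppose that a disturbance $d$ enters a stable nominal loop, and that integral action makes every DC gain into $e$ vanish. With $w=\dot d$, all three conditions hold. Robust stability alone therefore gives the input-output $L^2$ form of the high-pass property of [1]. No incremental stability of the closed loop is assumed.

**Remark 2.** If a ramp or sinusoidal mode is visible at the input of an uncertain block, condition 2 fails. The worst-case gain is then infinite, whatever finite-dimensional internal model the loop contains.

### A. Smooth nonlinear controllers

Consider a linear state-space plant with inputs $(w,v,u)$ and outputs $(e,z,y)$. Assume that $y$ has no direct feedthrough from $u$ or $v$, and that $z$ has none from $v$.

**Proposition 3.** *Let $\dot x_c=f(x_c,y)$, $u=g(x_c,y)$ be a controller, where $f$ and $g$ are $C^1$ and vanish at the origin. Suppose that, from rest, it achieves $\|e\|_T\le\gamma\|w\|_T$ for all $\Delta_i\in\boldsymbol\Delta$, all smooth $w$, and all $T$ up to which the solution exists. Then its linearization at the origin achieves the same bound.*

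*Proof.* If $\Delta_i\in\boldsymbol\Delta$, then $\epsilon\Delta_i(\cdot/\epsilon)\in\boldsymbol\Delta$. Use these operators with the input $\epsilon w$, and divide all signals by $\epsilon$. The result is the loop with operators $\Delta_i$, input $w$, and controller maps $f(\epsilon\,\cdot)/\epsilon$ and $g(\epsilon\,\cdot)/\epsilon$.

As $\epsilon\to0$, these maps converge to their linearizations in $C^1$ on bounded sets. By the incremental bounds on the $\Delta_i$ and Grönwall's inequality, the solutions exist up to any fixed $T$ for small $\epsilon$ and converge to the solution with the linearized controller. The gain bound passes to the limit. ∎

Within this class, optimal robust synthesis therefore reduces to a search over linear controllers. Theorem 1 evaluates each resulting loop that meets Assumption 1 exactly.

### B. Example: nonlinear PI control

We take the integrator plant of [1], make both controller terms uncertain, and let the disturbance enter through unknown nonlinear dynamics:
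$$\dot y=u+\Delta_3d,\qquad u=-(k_Py+\delta_P\Delta_1y)-\int^t(k_Iy+\delta_I\Delta_2y).$$
All four constants are positive. Put $\chi(s)=s^2+k_Ps+k_I$ and
$$\beta=\min_{\omega\ge0}\big(|\chi(j\omega)|-\delta_P\omega\big)-\delta_I.$$

**Proposition 4.** *The worst-case gain from $\dot d$ to $y$ is $1/\beta$ if $\beta>0$, and is infinite otherwise.*

*Proof.* Here $e=z_1=z_2=y$, $z_3=w/s$, and $\chi y=-\delta_Psv_1-\delta_Iv_2+sv_3$. For $\omega>0$, condition (4) says that $\psi_3\le\gamma^2\omega^2$ and
$$(1+\psi_1+\psi_2)\Big(\frac{\omega^2}{\psi_3}+\frac{\delta_P^2\omega^2}{\psi_1}+\frac{\delta_I^2}{\psi_2}\Big)\le|\chi(j\omega)|^2. \tag{10}$$
By Cauchy–Schwarz, the left side is at least $(\gamma^{-1}+\delta_P\omega+\delta_I)^2$. Thus $\gamma^{-1}\le\beta$ is necessary.

Suppose that $\beta>0$. The minimum defining $\beta$ is attained at some $\omega_*>0$, since the minimized function has slope $-\delta_P$ at zero. Choose
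$$\gamma=1/\beta,\qquad\psi_1=\gamma\delta_P\omega_*,\qquad\psi_2=\gamma\delta_I,\qquad\psi_3=\gamma^2\omega^2.$$
As functions of $\omega^2$, the left side of (10) is affine and the right side is convex. Both dominate $(\beta+\delta_P\omega+\delta_I)^2$, with equality at $\omega_*$. So the left side is a tangent line to the right side, and (10) holds. ∎

Constant scalings certify no finite gain for this loop, since $\psi_3\le\gamma^2\omega^2$ would force $\psi_3=0$.

## VII. Discussion: higher orders and compositionality

Theorem 2 explains the difficulty with higher orders noted in [1].

**Corollary 2.** *For $W$ as in §V, the loss $\Lambda(W)$ is finite if and only if $W$ has no imaginary-axis zero other than a possible simple zero at the origin.*

*Proof.* Apply Theorem 2 to the matrix in the proof of Proposition 1. ∎

Among these rational specifications, first-order high-pass behavior is thus the only kind of exact rejection that survives every operator in $\boldsymbol\Delta$. The same theorem gives the rule for composing orders.

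**Corollary 3.** *Let $H_0,\dots,H_m$ be nonzero, stable, scalar transfer functions, with zeros of orders $k_0,\dots,k_m\ge0$ at the origin. For an integer $k\ge0$, the cascade*
$$e=H_m\Delta_mH_{m-1}\cdots H_1\Delta_1H_0\,d$$
*has finite worst-case gain from $d^{(k)}$ to $e$ if and only if $k\le k_0+\min(1,k_1+\dots+k_m)$.*

*Proof.* A cascade is robustly stable, and here $M_{00}=0$ and $M_{10}=H_0/s^k$. Condition 2 of Theorem 2 reads $k\le k_0+1$. If $k\le k_0$, no block is loaded. If $k=k_0+1$, condition 3 holds exactly when $H_i(0)=0$ for some $i\ge1$. ∎

The necessity statements in this paper concern independent *dynamic* operators in $L^2$. For memoryless or repeated nonlinearities, (4) remains sufficient, but we do not claim that it is necessary. The search over $\mathcal N$ is convex but infinite-dimensional, and we make no claim about its computational cost.

## VIII. Conclusion

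For the interconnections considered here, time invariance and an incremental gain bound justify exactly one family of frequency-dependent scalings, the negative definite functions. These scalings determine the worst-case gain, characterize robust stability, and identify which persistent disturbances can be rejected with finite gain. We leave open whether nonsmooth or switching controllers can improve on the best linear controller for this uncertainty class.
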